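# Maximal Learnable Classes Are Cofinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Case and Fulk proved that every $\mathrm{Ex}^a$- or $\mathrm{Bc}^m$-learnable class of computable functions has an infinitely larger learnable superclass. We extend their theorem simultaneously to machines with an arbitrary oracle, to teams of machines, and to learning inside a prescribed class of targets. The prescribed class need only be closed under finite variations and, for $\mathrm{Bc}^m$ with $m\ge1$, under repetition of values. In each setting, every learnable subclass that omits infinitely many targets can be enlarged by infinitely many of them. In particular, $\mathrm{Ex}^a$-maximal classes exist relative to an oracle exactly when the oracle is high. The proof uses no diagonalization. We also show that improvements of the kind constructed by Case and Fulk can fail to exist relative to every Martin-Löf random oracle.

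## 1. INTRODUCTION

Consider the class $\mathcal Z$ of characteristic functions of computable sets of density zero. Some parts of $\mathcal Z$, such as the finite sets, can be learned in the limit, or Ex-identified [4, 8]. Suppose a learnable part omits infinitely many members of $\mathcal Z$. Can infinitely many of them always be added to it?

Answering a question of Wiehagen, Case and Fulk [3] showed that one can always add infinitely many *computable functions*. Their new functions are built by following a machine until it makes a prediction and then contradicting it. The machine dictates much of the resulting function, which therefore need not lie in $\mathcal Z$. The same difficulty arises for a machine with an oracle, as in [1, 7]: following such a machine need not produce a computable function at all. Both situations lead to the next notion.

**Definition 1.** Let $\mathcal C$ be a class of computable functions. A learnable class $\mathcal S\subseteq\mathcal C$ is *maximal in* $\mathcal C$ if $\mathcal S'-\mathcal S$ is finite for every learnable $\mathcal S'$ with $\mathcal S\subseteq\mathcal S'\subseteq\mathcal C$.

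If $\mathcal C$ is itself learnable, its cofinite subclasses are maximal for a trivial reason. In Section 3 we prove that, under mild closure conditions on $\mathcal C$, there are no other maximal classes. This holds for every oracle and every size of team. Theorems 1 and 2 of [3] correspond to one machine, the empty oracle, and the class of all computable functions. We also show that the closure conditions cannot simply be dropped.

Section 4 compares these results with earlier work and lists some remaining questions.

## 2. PRELIMINARIES

$N$ denotes the natural numbers, $\varphi$ an acceptable numbering of the partial computable functions, $W_i$ the domain of $\varphi_i$, and $\mathcal R$ the class of total computable functions. We write $f[n]$ for $(f(0),\ldots,f(n-1))$. The letters $\sigma,\tau$ denote finite sequences, and $|\sigma|$ is the length of $\sigma$. "Almost all" means all but finitely many.

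An *anomaly* of a program $p$ with respect to $f$ is an $x$ at which $\varphi_p(x)$ is undefined or differs from $f(x)$. A *conflict* is an anomaly at which $\varphi_p$ is defined.

For $A\subseteq N$, an *$A$-machine* is a total $A$-computable map from finite sequences to programs. As in [1, 7], only the machine has the oracle. Its conjectures are ordinary programs and its targets belong to $\mathcal R$.

A machine $M$ *$\mathrm{Ex}^a$-identifies* $f$ if $M(f[n])$ converges to a program with at most $a$ anomalies (finitely many, if $a=*$). It *$\mathrm{Bc}^a$-identifies* $f$ if $M(f[n])$ has at most $a$ anomalies (finitely many, if $a=*$) for almost all $n$ [2, 4]. Throughout, $I$ is one of the criteria $\mathrm{Ex}^a$, $a\in N\cup\{*\}$, or $\mathrm{Bc}^m$, $m\in N$.

For $1\le k\le l$, a team of $l$ machines *$[k,l]I$-identifies* $f$ if at least $k$ of its members $I$-identify $f$ [11, 12]. If $J$ is $I$ or $[k,l]I$, then $J[A]$ consists of the subclasses of $\mathcal R$ that are $J$-identified by some $A$-machine or team of $A$-machines. The oracle $A$ is *high* if $\emptyset''\le_T A'$.

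We need three auxiliary notions, whose meaning depends on $I$.

| | $I=\mathrm{Ex}^a$ | $I=\mathrm{Bc}^m$ |
|---|---|---|
| $M$ is *sound* on $f$ | $M$ converges on $f$ to a program with no conflicts | for almost all $n$, $M(f[n])$ has at most $m$ conflicts |
| $M$ is *clean* on $f$ | $M$ is sound on $f$ | for almost all $n$, $M(f[n])$ has no conflicts |
| $M$ *masters* $f$ | $M$ is sound on $f$ and $\mathrm{Ex}^a$-identifies $f$ | $M$ $\mathrm{Bc}^0$-identifies $f$ |

A machine that masters $f$ is clean on $f$ and $I$-identifies $f$. A sound machine can still fail, because its programs may be undefined too often.

For $I=\mathrm{Ex}^a$, call $M$ *normal* if it is sound on every function on which it converges. For $I=\mathrm{Bc}^m$, call every machine normal. A normal machine is thus sound on every function it $I$-identifies. The following facts use the familiar patching and amalgamation techniques of [4].

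**Fact 1.** *Every $A$-machine can be replaced by a normal $A$-machine that $I$-identifies at least the same functions.*

*Proof.* Let $I=\mathrm{Ex}^a$. On input $f[n]$, run $p=M(f[n])$ for $n$ steps on each argument below $n$. Output $p$ patched with a table of correct values at the conflicts found, coding the pair of $p$ and the table injectively. If $M$ identifies $f$, the table stabilizes, and patching adds no anomalies. If the new machine converges, then both $p$ and the table stabilize, so the table covers every conflict of $p$. □

Say that $t$ is *refuted for $(M,f)$ at stage $n$* if there is an $n'$ with $t\le n'\le n$ such that

- for $I=\mathrm{Ex}^a$: $M(f[n'])\neq M(f[t])$;
- for $I=\mathrm{Bc}^m$: running $M(f[n'])$ for $n$ steps on each argument below $n$ reveals more than $m$ conflicts with $f$.

The next fact is immediate from the definitions.

**Fact 2.** *Let $M$ be a normal $A$-machine. Refutation at stage $n$ is decidable from $A$ and $f[n]$, persists at later stages, and applies to no $t>n$. Moreover, $M$ is sound on $f$ iff some $t$ is never refuted for $(M,f)$.*

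The *amalgam* of finitely many programs is the program that runs them in parallel on its argument and returns the first value produced. Let $M\sqcup H$ be the machine whose output on $\sigma$ is the amalgam of $M(\sigma)$ and $H(\sigma)$.

**Fact 3.** *Suppose $M$ is sound on $f$ and $H$ is clean on $f$. If $M$ $I$-identifies $f$, or if $H$ masters $f$, then $M\sqcup H$ $I$-identifies $f$.*

*Proof.* For $\mathrm{Ex}^a$, the machine $M\sqcup H$ converges to a program without conflicts whose domain is the union of the domains of the two final programs.

For $\mathrm{Bc}^m$, take $n$ large. Since $H(f[n])$ has no conflicts, the amalgam is correct wherever $M(f[n])$ is correct. If $H$ masters $f$, the amalgam is total and is wrong only at conflicts of $M(f[n])$, of which there are at most $m$. □

## 3. RESULTS

We say that $\mathcal S$ is *$J[A]$-maximal in $\mathcal C$* when Definition 1 holds with "learnable" meaning "in $J[A]$."

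**Definition 2.** A class $\mathcal C\subseteq\mathcal R$ is *$I$-admissible* if the following hold.

(i) For $V=N$ or for $V=\{0,1\}$, all members of $\mathcal C$ are $V$-valued, and $\mathcal C$ contains every total $V$-valued function that differs from one of its members at only finitely many arguments.

(ii) If $I=\mathrm{Bc}^m$ with $m\ge1$, then with each $f$ the class $\mathcal C$ also contains $x\mapsto f(\lfloor x/2\rfloor)$.

Classes admissible for every $I$ include $\mathcal R$, the class $\mathcal R_{0,1}$ of its $\{0,1\}$-valued members, $\mathcal Z$, and the class of computable functions that are not primitive recursive.

**THEOREM 1.** *Let $A$ be any oracle and let $\mathcal C$ be $I$-admissible. If $\mathcal S$ is $I[A]$-maximal in $\mathcal C$, then $\mathcal C-\mathcal S$ is finite. Hence $\mathcal C$ has an $I[A]$-maximal subclass iff $\mathcal C\in I[A]$.*

*Proof.* We give each function infinitely many recoded copies, almost all of which a maximal class must contain. A learner can find, in the limit, a copy on which the given machine is sound, but it cannot tell whether the machine succeeds there. A second use of maximality shows that soundness without success occurs only finitely often. Following the copy then learns almost all of $\mathcal C$.

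Let $V$ be as in Definition 2. Put $c=m$ if $I=\mathrm{Bc}^m$ and $c=0$ if $I=\mathrm{Ex}^a$. Let $r$ be the least power of $2$ with $r\ge 2c+1$; in particular $r=1$ when $c=0$.

Let $u_i$ be the one-term sequence $(i)$ if $V=N$, and the sequence $0^i1$ if $V=\{0,1\}$. A function has *level* $i$ if it extends $u_i$. Let $\mathcal C_0$ consist of the members of $\mathcal C$ that have a level. At most one member of $\mathcal C$, the zero function, lies outside $\mathcal C_0$. Define

$$
(T_if)(y)=\begin{cases}u_i(y)&\text{if } y<|u_i|,\\ f(\lfloor y/r\rfloor)&\text{otherwise.}\end{cases}
$$

Suppose $f\in\mathcal C_0$ has level $j$. An *address above $j$* is a nonempty sequence $w=(i_1,\dots,i_s)$ with $j<i_1<\dots<i_s$. The function $T_wf=T_{i_s}\cdots T_{i_1}f$ is called a *descendant* of $f$, and $f$ is called an *ancestor* of it. By admissibility, $T_wf\in\mathcal C_0$. Its level is $i_s>j$, and its descendants are again descendants of $f$.

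The sequence $(T_wf)[n]$ is computable from $w$ and $f[n]$. Writing $b_w=|u_{i_s}|$, we obtain by induction on $s=|w|$ that

$$
(T_wf)(y)=f(x)\qquad\text{whenever } x\ge b_w \text{ and } r^{|w|}x\le y<r^{|w|}(x+1). \tag{1}
$$

The first three claims are stated so that they also serve for teams.

**CLAIM 1.** *Each $h\in\mathcal C_0$ has finitely many ancestors.*

*Proof of Claim 1.* If $h=T_wf$, the last entry of $w$ is the level of $h$, so there are finitely many possible $w$. By (1), $h$ and $w$ determine $f(x)$ for $x\ge b_w$. If $V=\{0,1\}$, there are finitely many possibilities for $f[b_w]$. If $V=N$, then $b_w=1$ and $f(0)<h(0)$. □

**CLAIM 2.** *Let $J$ be $I$ or $[k,l]I$, and let $\mathcal L$ be $J[A]$-maximal in $\mathcal C$.*

(a) *Almost all descendants of any $f\in\mathcal C_0$ belong to $\mathcal L$.*

(b) *An $A$-machine or team that $J$-identifies almost all members of $\mathcal L$ $J$-identifies only finitely many members of $\mathcal C-\mathcal L$.*

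*Proof of Claim 2.* (a) Using a program for $f$, compute from $i$ a finite list of programs for the descendants of $f$ of level $i$. Modify each machine used to identify $\mathcal L$ as follows. If the input $\sigma$ extends $u_i$ and some function on list $i$ extends $\sigma$, output the first listed program for such a function. Otherwise behave as before. The test is decidable because the listed programs are total.

The modified machine converges to a correct program on every descendant of $f$. On any other function it eventually agrees with the original machine. So the descendants of $f$ can be added to $\mathcal L$, and maximality gives (a).

(b) The same modification, with one fixed finite list, shows that $J[A]$ is closed under adding finitely many computable functions. If $\mathcal X$ is the part of $\mathcal C$ identified by the given machine or team, it follows that $\mathcal X\cup\mathcal L\in J[A]$. Hence $\mathcal X-\mathcal L$ is finite. □

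**CLAIM 3.** *Let $M_1,\dots,M_l$ be normal $A$-machines and let $1\le d\le l$. There is an $A$-machine $H_d$ with the following property. Suppose $f\in\mathcal C_0$ has a descendant on which at least $d$ of the $M_e$ are sound. Then there are a descendant $\pi_d(f)$ of $f$ and a set $E_d(f)$ of $d$ indices such that*

(a) *$M_e$ is sound on $\pi_d(f)$ for every $e\in E_d(f)$;*

(b) *$H_d$ is clean on $f$;*

(c) *if $M_e$ $I$-identifies $\pi_d(f)$ for some $e\in E_d(f)$, then $H_d$ masters $f$.*

*Proof of Claim 3.* Let $\mathrm{dec}(p,w,\sigma)$ be the following program. On $x<|\sigma|$ it returns $\sigma(x)$. On any other $x$ it runs $p$ in parallel on all $y$ with $r^{|w|}x\le y<r^{|w|}(x+1)$, and returns the first value to be produced at $c+1$ of these arguments.

Suppose $p$ has at most $c$ conflicts with $T_wf$, and put $p'=\mathrm{dec}(p,w,f[b_w])$. Then (1) has three consequences.

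- The program $p'$ has no conflicts with $f$, since no wrong value can be produced $c+1$ times.
- If $I=\mathrm{Ex}^a$, then $r=1$, and $p'$ has no more anomalies with respect to $f$ than $p$ has with respect to $T_wf$.
- If $I=\mathrm{Bc}^m$ and $p$ has at most $m$ anomalies, then $p'$ computes $f$. Indeed, for $x\ge b_w$ the correct value is produced at least $r^{|w|}-m\ge m+1$ times.

Fix a computable listing of the triples $(w,E,t)$ in which $w$ is a nonempty strictly increasing sequence, $E$ is a $d$-element subset of $\{1,\dots,l\}$, and $t\in N$. If $f[n]$ extends no $u_j$, let $H_d(f[n])=0$. If it extends $u_j$, choose the first triple such that $w$ is an address above $j$ and, for every $e\in E$, the number $t$ is unrefuted for $(M_e,T_wf)$ at stage $n$. By Fact 2 such a triple exists and can be found using $A$. Let $H_d(f[n])$ be the amalgam of the programs

$$
\mathrm{dec}\bigl(M_e((T_wf)[n]),\,w,\,f[\min(n,b_w)]\bigr),\qquad e\in E .
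$$

Under the hypothesis on $f$, Fact 2 shows that the chosen triple stabilizes at the first eligible $(w,E,t)$ that is never refuted. Put $\pi_d(f)=T_wf$ and $E_d(f)=E$. Fact 2 gives (a), and the three consequences above give (b) and (c). In the $\mathrm{Ex}^a$ case all arguments of $\mathrm{dec}$ stabilize, so $H_d$ converges, as required. □

Now let $M$ be a normal $A$-machine that $I$-identifies $\mathcal S$, and let $\mathcal L$ be the part of $\mathcal C$ that it identifies. Then $\mathcal L-\mathcal S$ is finite and $\mathcal L$ is maximal in $\mathcal C$. It suffices to show that $\mathcal C-\mathcal L$ is finite.

Apply Claim 3 to $M$, with $l=d=1$, and write $H=H_1$ and $\pi=\pi_1$. By Claim 2(a), every $f\in\mathcal C_0$ has a descendant in $\mathcal L$, and $M$ is sound on that descendant. So $\pi(f)$ is defined and $H$ is clean on $f$ for every $f\in\mathcal C_0$.

**CLAIM 4.** *The class $\mathcal B=\{f\in\mathcal C_0-\mathcal L: M\text{ is sound on }f\}$ is finite.*

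*Proof of Claim 4.* Let $\mathcal G=\{g\in\mathcal B:\pi(g)\in\mathcal L\}$. By Fact 3, $M\sqcup H$ identifies every member of $\mathcal L\cap\mathcal C_0$. It also identifies every $g\in\mathcal G$, because $M$ is sound on $g$ and $H$ masters $g$. By Claim 2(b), $\mathcal G$ is finite.

Let $f\in\mathcal B$. The functions $\pi(f),\pi^2(f),\ldots$ are descendants of $f$, and they are distinct because their levels increase. Since $M$ is sound on each, each belongs to $\mathcal B\cup\mathcal L$. By Claim 2(a) there is a least $s\ge1$ with $\pi^s(f)\in\mathcal L$. Then $\pi^{s-1}(f)\in\mathcal G$. So $f$ belongs to $\mathcal G$ or is an ancestor of a member of $\mathcal G$. By Claim 1 there are only finitely many such $f$. □

By Claims 1 and 4, almost all $f\in\mathcal C_0$ satisfy $\pi(f)\notin\mathcal B$. For these $f$ we have $\pi(f)\in\mathcal L$, so $H$ masters $f$. Thus $H$ identifies almost all of $\mathcal C$, and Claim 2(b) shows that $\mathcal C-\mathcal L$ is finite.

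For the last sentence of the theorem, recall that $I[A]$ is closed under finite additions, and note that a learnable $\mathcal C$ is maximal in itself. □

**THEOREM 2.** *For all $1\le k\le l$, Theorem 1 holds with $[k,l]I[A]$ in place of $I[A]$.*

*Proof.* We keep the descendants and Claims 1–3. The new difficulty is that a team member may succeed on $f$ while being sound on no descendant of $f$. We overcome it by induction on the number of sound members.

Let $M_1,\dots,M_l$ be a team of normal $A$-machines that identifies the maximal class $\mathcal S$. Let $\mathcal L$ be the part of $\mathcal C$ that the team identifies. Again $\mathcal L$ is maximal, and it suffices to show that $\mathcal C-\mathcal L$ is finite.

For $f\in\mathcal C_0$, let $\nu(f)$ be the number of members sound on $f$. The *height* of $f$ is $\mathrm{ht}(f)=\lfloor\nu(f)/k\rfloor$, which is at most $Q=\lfloor l/k\rfloor$. Let $\mu(f)$ be the greatest height of a descendant of $f$. By Claim 2(a), $\mu(f)\ge1$. Call $f$ a *peak* if $\mathrm{ht}(f)\ge\mu(f)$.

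Using Claim 3, put $K_q=H_{qk}$ for $1\le q\le Q$, and now let $\pi(f)=\pi_{k\mu(f)}(f)$.

**CLAIM 5.** *Let $f\in\mathcal C_0$. Then $K_q$ is clean on $f$ for $1\le q\le\mu(f)$, and $\pi(f)$ is a peak of height $\mu(f)$. If $\pi(f)\in\mathcal L$, then $K_{\mu(f)}$ masters $f$.*

*Proof of Claim 5.* The first assertion is Claim 3(b). The height of $\pi(f)$ is at least $\mu(f)$ by Claim 3(a), and at most $\mu(f)$ by the definition of $\mu$. Its descendants are descendants of $f$, so it is a peak.

Fewer than $k\mu(f)+k$ members are sound on $\pi(f)$. So at most $k-1$ sound members have indices outside $E_{k\mu(f)}(f)$. If $\pi(f)\in\mathcal L$, at least $k$ members identify it, and all of these are sound. One of them therefore has its index in $E_{k\mu(f)}(f)$, and Claim 3(c) applies. □

Next we sort the team. On input $f[n]$, order the members $M_e$ by the least $t$ unrefuted for $(M_e,f)$ at stage $n$, breaking ties by index. Let $M'_e$ output the conjecture of the member in position $e$.

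By Fact 2, this least $t$ stabilizes for sound members and tends to infinity for the others. Hence $M'_1,\dots,M'_{\nu(f)}$ eventually copy the sound members, one each. They are all sound on $f$, and if $f\in\mathcal L$, at least $k$ of them identify $f$.

**CLAIM 6.** *For $0\le z\le Q$, the class $\mathcal B_z$ of peaks outside $\mathcal L$ of height at most $z$ is finite.*

*Proof of Claim 6.* Peaks have positive height, so $\mathcal B_0$ is empty. Let $z\ge1$ and suppose $\mathcal B_{z-1}$ is finite. Define a team by

$$
M''_e=\begin{cases}M'_e\sqcup K_{\lceil e/k\rceil}&\text{if } e\le zk,\\ M'_e&\text{otherwise.}\end{cases}
$$

For $f\in\mathcal C_0$ we have the following:

$$
\text{if }\mu(f)\le\min(z,\mathrm{ht}(f))\text{ and }\pi(f)\in\mathcal L,\text{ then this team identifies }f. \tag{2}
$$

Indeed, the $k$ indices $e$ with $\lceil e/k\rceil=\mu(f)$ satisfy $e\le zk$ and $e\le\nu(f)$. For each of them $M'_e$ is sound on $f$ and $K_{\mu(f)}$ masters $f$, so Fact 3 applies.

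We show that the team identifies every $f\in\mathcal L\cap\mathcal C_0$ with $\pi(f)\notin\mathcal B_{z-1}$. By Claim 1 and the induction hypothesis, this covers almost all of $\mathcal L$.

*Case (1).* $\mu(f)\ge\min(z,\lceil\nu(f)/k\rceil)$. For each $e\le\nu(f)$, either $M''_e=M'_e$, or $\lceil e/k\rceil\le\mu(f)$ and so $K_{\lceil e/k\rceil}$ is clean on $f$. By Fact 3, for these $e$ the machine $M''_e$ identifies $f$ whenever $M'_e$ does. Thus at least $k$ members succeed.

*Case (2).* Otherwise $\mu(f)\le z-1$ and $\mu(f)\le\lceil\nu(f)/k\rceil-1\le\mathrm{ht}(f)$. Then $\pi(f)$ is a peak of height at most $z-1$ that is not in $\mathcal B_{z-1}$. Hence $\pi(f)\in\mathcal L$, and (2) applies.

By (2), the team also identifies every member of $\mathcal G=\{g\in\mathcal B_z:\pi(g)\in\mathcal L\}$. So $\mathcal G$ is finite by Claim 2(b).

Finally, let $f\in\mathcal B_z$. By Claim 5, the distinct descendants $\pi(f),\pi^2(f),\ldots$ are peaks of height at most $z$. By Claim 2(a) there is a least $s\ge1$ with $\pi^s(f)\in\mathcal L$, and then $\pi^{s-1}(f)\in\mathcal G$. Claim 1 now shows that $\mathcal B_z$ is finite. □

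By Claims 1, 5, and 6, $\pi(f)\in\mathcal L$ for almost all $f\in\mathcal C_0$, and for these $f$ the machine $K_{\mu(f)}$ masters $f$. Form a team from $k$ copies of each of $K_1,\dots,K_Q$ and $l-Qk$ arbitrary $A$-machines. It identifies almost all of $\mathcal C$. By Claim 2(b), $\mathcal C-\mathcal L$ is finite. The last sentence of Theorem 1 follows as before. □

We can now answer Wiehagen's question for every oracle.

**COROLLARY 1.** *Let $\mathcal C$ be $\mathcal R$ or $\mathcal R_{0,1}$, and let $a\in N\cup\{*\}$ and $m\in N$.*

(a) *$\mathcal C$ has an $\mathrm{Ex}^a[A]$-maximal subclass iff $A$ is high.*

(b) *$\mathcal C$ has a $\mathrm{Bc}^m[A]$-maximal subclass iff $\mathcal R\in\mathrm{Bc}^0[A]$.*

*Proof.* Adleman and Blum [1] proved that $\mathcal R\in\mathrm{Ex}^0[A]$ iff $A$ is high. In view of Theorem 1, it remains to turn a normal $A$-machine $M$ that $I$-identifies $\mathcal R_{0,1}$ into one that identifies $\mathcal R$ without anomalies.

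Fix a computable bijective coding of triples with $\langle x,y,z\rangle\ge x$. Let $\hat f(\langle x,y,z\rangle)$ be $1$ if $f(x)=y$ and $0$ otherwise. Take $c$ as in the proof of Theorem 1. On input $f[n]$, compute $p=M(\hat f[n])$. Output the program, depending only on $p$, that on $x$ searches for and returns a $y$ such that $\varphi_p(\langle x,y,z\rangle)=1$ for $c+1$ different $z$.

For large $n$, the program $p$ has at most $c$ conflicts and finitely many anomalies with respect to $\hat f$, so the new program computes $f$. If $M$ converges on $\hat f$, the new machine converges on $f$. □

For r.e. $A$, the condition in (b) is equivalent to highness, although some low sets also satisfy it [7]. Taking $A=\emptyset$ recovers both theorems of [3], since $\mathcal R$ is not $\mathrm{Bc}^0$-identifiable without an oracle [2, 4]. Likewise, no oracle-free team $[k,l]I$-identifies $\mathcal R$ [5, 12], so Theorem 2 rules out maximal subclasses of $\mathcal R$ for such teams. The omitted criterion $\mathrm{Bc}^*$ is no exception to our theorems: by Harrington's theorem [4] it allows all of $\mathcal R$ to be learned, so its maximal classes are cofinite too.

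An *r.e. class* is a class $\{\varphi_p:p\in W_i\}$ consisting of total functions. Both cases of the proof in [3] produce an infinite r.e. class disjoint from the class being improved. Our next result shows that this approach cannot prove Corollary 1. We use two standard facts [6]: there are low Martin-Löf random sets, and a Martin-Löf random set belongs to only finitely many members of any uniformly $\Sigma^0_1$ sequence of classes whose measures have a finite sum.

**THEOREM 3.** *For every Martin-Löf random $A$, and hence for some $A$ that is not high, there is a class in $\mathrm{Ex}^0[A]$ that meets every infinite r.e. class.*

*Proof.* For each $j$, search for programs $p_{j,v}\in W_j$ and pairwise incomparable sequences $\sigma_{j,v}$, for $v<2^j$, such that $\varphi_{p_{j,v}}$ extends $\sigma_{j,v}$. Search $j$ ends if $W_j$ presents an infinite r.e. class.

Cut the characteristic sequence of $A$ into consecutive blocks of lengths $0,1,2,\ldots$, and let $v_j<2^j$ be the number written by the block of length $j$. If search $j$ ends, put $p_j=p_{j,v_j}$ and $\sigma_j=\sigma_{j,v_j}$. On input $\tau$, let $M$ output $p_j$ for the largest $j\le|\tau|$ such that search $j$ ends within $|\tau|$ steps and $\tau$ extends $\sigma_j$. If there is no such $j$, let it output $0$.

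Call $j$ a *collision* if, for some $i<j$, searches $i$ and $j$ both end and $\varphi_{p_i}$ extends $\sigma_j$. Each $\varphi_{p_i}$ extends at most one $\sigma_{j,v}$. So, once the earlier blocks are fixed, at most $j$ values of $v_j$ give a collision. The oracles for which $j$ is a collision therefore form a $\Sigma^0_1$ class, uniformly in $j$, of measure at most $j2^{-j}$. Hence $A$ has finitely many collisions.

Given an infinite r.e. class, choose by padding an index $i$ for it that exceeds every collision. Its member $\varphi_{p_i}$ extends $\sigma_i$ and extends no $\sigma_j$ with $j>i$. So $M$ converges to $p_i$ on $\varphi_{p_i}$. □

Finally, some hypothesis on $\mathcal C$ is necessary, even without an oracle. The proof adapts the diagonalization in Case (1) of [3].

**THEOREM 4.** *There are classes $\mathcal F\subseteq\mathcal C\subseteq\mathcal R_{0,1}$ such that $\mathcal C-\mathcal F$ is infinite and $\mathcal F$ is $I[\emptyset]$-maximal in $\mathcal C$ for every $I$.*

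*Proof.* Let $\mathcal F$ be the class of $\{0,1\}$-valued functions of finite support; it is in $\mathrm{Ex}^0[\emptyset]$. List, not necessarily effectively, all oracle-free machines $M_0,M_1,\ldots$ that $\mathrm{Bc}^*$-identify $\mathcal F$. Every oracle-free machine that $I$-identifies $\mathcal F$ is on this list.

Build $g_j$ by finite extensions, beginning with $0^j1$. At step $t\ge1$, treat each $i\le j$ in turn. If $\sigma$ is the sequence built so far, search for an $n$ and for $t$ arguments $x\ge|\sigma|+n$ at which the program $M_i(\sigma0^n)$ returns $0$. The search ends because $M_i$ $\mathrm{Bc}^*$-identifies $\sigma0^\infty$. Extend $\sigma0^n$ by ones through the largest of these arguments.

Only finitely many machines are involved, so $g_j$ is computable. The $g_j$ are distinct and lie outside $\mathcal F$. For $i\le j$ and every $t$, the machine $M_i$ makes a conjecture with at least $t$ conflicts after reading at least $t$ values of $g_j$. It therefore does not $I$-identify $g_j$. Take $\mathcal C=\mathcal F\cup\{g_j:j\in N\}$. □

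## 4. RELATED WORK AND FURTHER PROBLEMS

The closest work after [3] is that of Jain, Kötzing, and Stephan [9], who settled the two algorithmic problems left open there. They showed that no single effective procedure infinitely extends all Ex-learners of non-dense classes. They also gave two procedures such that every learner is extended by one of them. Those results concern how to find an improvement whose existence is known from [3]. Theorems 1 and 2 establish existence for oracles, teams, and prescribed target classes, which to our knowledge had not been done before.

Several tools used above are borrowed. Claim 2(a) adds functions in the manner of [3]. Patching and amalgamation appear in [4], and removing anomalies by repeating values is a standard device. Guessing in multiples of $k$ how many members of a team behave well goes back to Pitt and Smith [11]. The new step is the argument of Claims 4 and 6, in which maximality itself shows that failures without visible errors are rare.

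Pitt [10] proved that, for $1/(l+1)<p\le1/l$, $\mathrm{Ex}^0$- or $\mathrm{Bc}^0$-identification with probability $p$ has the same power as the corresponding $[1,l]$ team criterion. Theorem 2 with $A=\emptyset$ therefore covers these probabilistic criteria as well.

Three questions remain. First, condition (ii) of Definition 2 serves only to correct errors before programs are amalgamated, and we do not know whether it can be omitted. Second, our theorems concern subclasses of $\mathcal C$, so the improved machine may lose functions outside $\mathcal C$ that the original one identified. For which admissible $\mathcal C$ can these always be kept? Third, the proof does not say which of the candidate improvements succeeds. Do finitely many effective procedures suffice, as in [9], when the new functions must come from a prescribed class such as $\mathcal Z$?
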